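# The image space and the complexity of monotone vector quasi-equilibrium problems: Upper and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider vector quasi-equilibrium problems with $m$ moving constraints on a bounded convex subset of a Hilbert space. The data are Lipschitz, the operators associated with the criteria and the constraints are monotone, and a uniform Slater condition holds. Up to logarithmic factors, we determine the worst-case number of data evaluations that a deterministic method needs to find an $\varepsilon$-feasible point with Lagrangian gap at most $\varepsilon$. The bounds involve neither the dimension of the space nor the number of criteria. For $m=1$ the order is $\varepsilon^{-1}$. For $m\ge2$ it is $\varepsilon^{-2(m-1)}$ in general and $\varepsilon^{-3(m-1)/2}$ if only the right-hand sides move. It is $\varepsilon^{-(m+1)/2}$ if, in addition, the constraints are known in advance and the bifunction is concave in its first variable.

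**Keywords:** Vector quasi-equilibrium problems, image space, gap function, oracle complexity.

## 1 Introduction

Equilibrium problems whose feasible set depends on the unknown include quasi-variational inequalities and games with coupled constraints. The image space approach [8, 16] replaces such a problem, posed in a space of any dimension, by a separation problem in a finite-dimensional space. In this paper we show that, for monotone data, this reduction also governs the cost of solving the problem, and we compute that cost.

Let $X_0$ be a nonempty closed convex subset of a real Hilbert space $X$, let $f:X_0\times X_0\to\mathbb R^p$ and $g:X_0\times X_0\to\mathbb R^m$, and put
$$K(x):=\{y\in X_0: g(x,y)\ge0\},\qquad h(x):=g(x,x).$$
The vector quasi-equilibrium problem ($VQEP$) asks for $x^*\in K(x^*)$ such that $-f(x^*,y)\notin\mathbb R^p_+\setminus\{0\}$ for all $y\in K(x^*)$. Fixed constraints are included in $X_0$, so $m$ counts only the moving ones. By linear separation, Mastroeni, Panicucci, Passacantando and Yao [16] obtained a gap function which, in this setting, reads
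$$\psi(x):=\min_{(\mu,\lambda)\in S}\ \sup_{y\in X_0}\,[-\langle\mu,f(x,y)\rangle+\langle\lambda,g(x,y)\rangle],$$
where $S$ is the unit simplex of $\mathbb R^{p+m}$.

**Definition 1.1.** *A point $x\in X_0$ is an $\varepsilon$-solution iff $\psi(x)\le\varepsilon$ and $h_j(x)\ge-\varepsilon$ for $j=1,\dots,m$.*

We fix $L\ge1$ and make the following assumptions.

**(A1)** $\operatorname{diam}X_0\le L$, $f(x,x)=0$, $|f_i|\le L$, $|h_j|\le L$, and each $h_j$ is $L$-Lipschitz.

**(A2)** There are monotone $L$-Lipschitz operators $F_i,G_j:X_0\to X$, bounded in norm by $L$, such that
$$f_i(x,y)\ge\langle F_i(x),y-x\rangle,\qquad g_j(x,y)\le h_j(x)-\langle G_j(x),y-x\rangle,\qquad\forall x,y\in X_0.$$

**(A3)** For every $x\in X_0$ there is $y\in X_0$ with $g_j(x,y)\ge1/L$ for all $j$.

If $f_i(x,\cdot)$ and $-g_j(x,\cdot)$ are convex and differentiable, their gradients at $y=x$ satisfy the inequalities in (A2). For monotone $F_i$, both the Stampacchia bifunction $\langle F_i(x),y-x\rangle$ and the Minty bifunction $\langle F_i(y),y-x\rangle$ are admitted. We distinguish three nested classes.

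- $\mathcal P_1$ consists of all problems fulfilling (A1)–(A3).
- In $\mathcal P_2$ only the right-hand sides move: $g(x,y)=b(x)-c(y)$, where $c_j$ is convex and differentiable, $|c_j|\le L$ and $G_j=\nabla c_j$.
- In $\mathcal P_3$, moreover, $b$ and $c$ are known in advance and each $f_i(\cdot,y)$ is concave.

Subject to (A1)–(A3), the class $\mathcal P_2$ contains the quasi-variational inequalities of monotone games with $m$ linear coupling constraints in total, which need not be shared by the players. Their Minty forms belong to $\mathcal P_3$ when the constraints are given explicitly.

A method knows $X_0$ and $L$. A *call* at $x\in X_0$ returns all $F_i(x)$, $G_j(x)$, $h_j(x)$ and, in $\mathcal P_2$, also $c(x)$. As usual in oracle complexity, only calls are counted. Let $\mathcal N_r(\varepsilon)$ be the least number of calls with which a deterministic method finds an $\varepsilon$-solution of every problem in $\mathcal P_r$, in every Hilbert space.

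**Theorem 1.1.** *Let $m,p\ge1$ and*
$$\kappa_1:=\max\{1,2(m-1)\},\qquad\kappa_2:=\max\{1,\tfrac32(m-1)\},\qquad\kappa_3:=\tfrac12(m+1).$$
*There is $L_0(m)$ such that, for $L\ge L_0(m)$, $r=1,2,3$ and all small $\varepsilon>0$,*
$$C^{-1}\varepsilon^{-\kappa_r}\le\mathcal N_r(\varepsilon)\le C\,\varepsilon^{-\kappa_r}\,(\log(1/\varepsilon))^{2+\kappa_r/2},$$
*where $C$ depends only on $m$ and $L$. The upper bounds hold for all $L\ge1$. For $r=1,2$ and $m\ge2$, the lower bounds also hold for randomized methods that succeed with probability at least $2/3$.*

Thus a single moving constraint costs, up to logarithms, no more than the $O(1/\varepsilon)$ calls known for monotone variational inequalities [19]. For every fixed $m$ the cost is polynomial in $1/\varepsilon$, without strong monotonicity, compactness, or a smallness condition on the motion of $K(x)$.

The complexity bound of Nesterov and Scrimali [20] for quasi-variational inequalities needs strong monotonicity and a contraction condition on the projection onto $K(x)$. Bounds for structured generalized games are given in [11]. Convergence has been studied for descent methods on gap functions [3], for methods based on the Kuhn–Tucker system [6, 7], and for augmented Lagrangian and decoupling methods [10, 13]. General quasi-variational inequalities are PPAD-complete [14]. We know of no earlier matching bounds in terms of the number of moving constraints.

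The idea of searching over a few parameters and solving a tractable problem for each value is classical. It is used for shared constraints in [17] and for games of fixed rank in [1, 12]. Since a Lipschitz fixed point problem in $\mathbb R^m$ costs $\varepsilon^{-(m-1)}$ evaluations [4, 5, 9], one might expect the exponent $m-1$, or $m$ after allowing for the inner problems. The exponents in Theorem 1.1 have another origin. As one multiplier runs through a bounded interval, the approximate solutions of the inner problem can be forced along a curve of length $\varepsilon^{-1/2}$ in $\mathcal P_2$, and of length $\varepsilon^{-1}$ in $\mathcal P_1$.

In Section 2 we reduce approximate linear separation to an equation in $\mathbb R^m$. The upper bounds are proved in Section 3 and the lower bounds in Section 4.

We write $\Pi_M$ for the projection onto a closed convex set $M$, $[s]_\alpha^\beta$ for the projection of $s$ onto $[\alpha,\beta]$, and $s_+:=\max\{s,0\}$. The last two operations act on vectors componentwise. The symbols $|\cdot|_1$ and $|\cdot|_\infty$ denote the usual norms of $\mathbb R^m$, and $\|\cdot\|$ is a Hilbert norm. Constants in $O(\cdot)$ and $\asymp$, and the meaning of "small $\varepsilon$", depend only on $m$ and $L$.

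## 2 A parametric approach to linear separation

In this section and the next, $\mu\in\mathbb R^p_+$ is any fixed vector with $|\mu|_1=1$, and $f_\mu:=\sum\mu_if_i$, $F_\mu:=\sum\mu_iF_i$. For $\mathcal P_1$ we put $c:=0$ and $\gamma:=1$. For $\mathcal P_2$ and $\mathcal P_3$, $c$ is the function in the constraints and $\gamma:=1/2$. Let
$$R:=2L(L+2),\qquad Q:=[-R,R]^m.$$

**Proposition 2.1.** *Let $0<\varepsilon\le1/(2L)$, $t\in Q$, $x\in X_0$, $\lambda\in\mathbb R^m_+$, and put*
$$e:=t-\lambda+h(x)+c(x),\qquad E:=t-\Pi_Q(\lambda-h(x)-c(x)).\tag{1}$$
*Suppose that $|E|_\infty\le\varepsilon$, $\lambda\ge t+c(x)$, and*
$$-f_\mu(x,y)+\langle\lambda,g(x,y)\rangle\le\varepsilon+\langle\lambda,e\rangle,\qquad\forall y\in X_0.\tag{2}$$
*Then $x$ is an $\varepsilon$-solution, and $f_\mu(x,y)\ge-R\varepsilon$ for all $y\in K(x)$.*

*Proof.* The components of $\lambda-h(x)-c(x)$ are at least $-2L\ge-R$, so $e_j\le E_j\le\varepsilon$. Inserting the point given by (A3) in (2), we get
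$$|\lambda|_1/L-L\le\varepsilon(1+|\lambda|_1),$$
whence $|\lambda|_1\le2L(L+1)$. Therefore $\lambda-h(x)-c(x)\in Q$ and $e=E$. It follows that $h_j(x)\ge e_j\ge-\varepsilon$.

The right-hand side of (2) is at most $\varepsilon(1+|\lambda|_1)\le R\varepsilon$, which gives the last assertion. Dividing (2) by $1+|\lambda|_1$ gives $\psi(x)\le\varepsilon$. □

For $t\in Q$ we define
$$A_t(x):=F_\mu(x)+\sum_{j=1}^m(t_j+c_j(x))_+\,G_j(x).$$
In $\mathcal P_2$ this is the operator of the augmented Lagrangian [21]. The norm and the Lipschitz constant of $A_t$ are $O(1)$. For $\sigma>0$ and $y\in X_0$, let $J_\sigma(t,y)$ be the point $x\in X_0$ satisfying
$$\sigma(y-x)\in A_t(x)+N_{X_0}(x),\tag{3}$$
where $N_{X_0}$ is the normal cone.

**Proposition 2.2.** *The operator $A_t$ is monotone, so that $J_\sigma$ is well defined, and*
$$\|J_\sigma(t,y)-J_\sigma(t',y')\|\le\|y-y'\|+L\sigma^{-\gamma}|t-t'|_1.$$

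*Proof.* Put $\Delta:=\langle A_t(x)-A_{t'}(x'),x-x'\rangle$. In $\mathcal P_1$, (A2) gives $\Delta\ge-L|t-t'|_1\|x-x'\|$.

In $\mathcal P_2$, let $\lambda:=(t+c(x))_+$ and $\lambda':=(t'+c(x'))_+$. Convexity of $c$ and the inequality $(s_+-s'_+)(s-s')\ge(s_+-s'_+)^2$ yield
$$\Delta\ge\langle\lambda-\lambda',c(x)-c(x')\rangle\ge\|\lambda-\lambda'\|^2-\langle\lambda-\lambda',t-t'\rangle\ge-\tfrac14\|t-t'\|^2.$$

Taking $t=t'$ proves monotonicity in both cases. Hence $J_\sigma(t,\cdot)$ is a resolvent and is nonexpansive. For $x=J_\sigma(t,y)$ and $x'=J_\sigma(t',y)$, (3) gives $\sigma\|x-x'\|^2\le-\Delta$. The two estimates of $\Delta$ complete the proof. □

**Remark 2.1.** For $\sigma\le1$, a point of $X_0$ within distance $\delta\le1/2$ of $J_\sigma(t,y)$ is obtained with $O(\sigma^{-1}\log(1/\delta))$ calls by the extragradient method [22]. Indeed, take the step $1/(2M)$, where $M=O(1)$ is a Lipschitz constant of $A_t+\sigma I$. If $\hat x$ is the intermediate point and $x^*$ the solution, the standard estimate is
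$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\tfrac34\|x-\hat x\|^2-\tfrac\sigma M\|\hat x-x^*\|^2\le\left(1-\tfrac{\sigma}{4M}\right)\|x-x^*\|^2.$$
We always start from a fixed point $x^0\in X_0$.

The *cells of level $l$* are the $2^{lm}$ closed dyadic subcubes of $Q$, and their vertices are the *nodes* of level $l$. Values at the nodes are extended by multilinear interpolation on each cell. The interpolation weights at $t$ are nonnegative, sum to one, and have barycentre $t$. Interpolation does not increase the Lipschitz constant with respect to $|\cdot|_1$, because each partial derivative is an average of difference quotients along edges.

The next statement is the bisection principle of [4, 9], with a count of the cells used at every level.

**Proposition 2.3.** *Let $l\ge1$ and let $E:Q\to\mathbb R^m$ be continuous, with $t-E(t)\in Q$ for all $t\in Q$. A zero of $E$ can be found by inspecting $E$ on adaptively chosen cells of level $l$ which, for every $i\le l$, have $O(2^{i(m-1)}+l)$ ancestors of level $i$ in total. The zero lies in an inspected cell.*

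*Proof.* Put $Q_0:=Q$. Given a cell $Q_k$ of level $k<l$, inspect the cells of level $l$ in $Q_k$ that meet the boundary of one of its $2^m$ children. Stop if a zero is found.

Otherwise, the Brouwer degrees of $E$ on the children are determined by what has been inspected, and their sum is the degree on $Q_k$. The degree on $Q_0$ is one. We may therefore choose as $Q_{k+1}$ a child with nonzero degree. At $k=l-1$ all the children are inspected, so a zero is found by then.

The cells inspected at step $k$ have $O(2^{(i-k)(m-1)})$ ancestors of level $i>k$ and one ancestor of level $i\le k$. Summing over $k$ gives the bound. □

## 3 Upper bounds

Solving (3) with $\sigma\asymp\varepsilon$ at every node of a fine grid would lose a factor $1/\varepsilon$ in $\mathcal P_1$ and $\mathcal P_2$. We avoid this by solving the ill-conditioned problems only on coarse grids, and doubling $\sigma$ whenever the mesh is halved. Geometrically increasing regularization was used for a single minimization problem in [2].

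**Theorem 3.1.** *For $r=1,2$, $\ \mathcal N_r(\varepsilon)=O\big(\varepsilon^{-\kappa_r}(\log(1/\varepsilon))^{2+\kappa_r/2}\big)$.*

*Proof.* Let $n\ge1$ and $\sigma:=2^{-n}$. For $k=0,\dots,n$ put $\sigma_k:=2^k\sigma$ and $l_k:=k+\lceil\gamma n\rceil$. The mesh $\delta_k$ of level $l_k$ satisfies $\delta_k\asymp2^{-k}\sigma^\gamma$ and $\delta_k\ge R\sigma^2$.

Starting from $y_{-1}\equiv x^0$, we define maps $x_k,y_k:Q\to X_0$ recursively. First,
$$x_k(t):=J_{\sigma_k}(t,y_{k-1}(t)).$$
At a node $t$ of level $l_k$, let $y_k(t)$ be the approximation of $x_k(t)$ within $\sigma^3$ given by Remark 2.1. Elsewhere $y_k$ is defined by interpolation. These values will be computed only when they are needed.

*1. Lipschitz constants.* With respect to $|\cdot|_1$, Proposition 2.2 and the construction give
$$\operatorname{Lip}x_k\le\operatorname{Lip}y_{k-1}+L\sigma_k^{-\gamma},\qquad\operatorname{Lip}y_k\le\operatorname{Lip}x_k+2\sigma^3/\delta_k\le\operatorname{Lip}x_k+\sigma.$$
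Summing a geometric series, we see that all these constants are $O(\sigma^{-\gamma})$. Consequently
$$\|y_k(t)-x_k(t)\|\le\sigma^3+m\delta_k\operatorname{Lip}x_k=O(2^{-k}),\qquad\forall t\in Q.\tag{4}$$

*2. Residuals.* Fix $t$ and omit it from the notation. By (3), $a_k:=\sigma_k(y_{k-1}-x_k)$ belongs to $A_t(x_k)+N_{X_0}(x_k)$, and $\|a_0\|\le L\sigma$.

For $k\ge1$ put $w_k:=\sigma_k(y_{k-1}-x_{k-1})$, so that $\|w_k\|=O(\sigma)$ by (4). Since $\sigma_k(x_k-x_{k-1})=w_k-a_k$, monotonicity gives $\langle a_k-a_{k-1},a_k-w_k\rangle\le0$. Thus $a_k$ lies in the ball with diameter $[a_{k-1},w_k]$, and
$$\|a_k\|\le\tfrac12\|a_{k-1}+w_k\|+\tfrac12\|a_{k-1}-w_k\|\le(\|a_{k-1}\|^2+\|w_k\|^2)^{1/2}.$$
Hence $\|a_n\|=O(\sigma\sqrt n)$. For $x(t):=y_n(t)$ and every $y\in X_0$, (4) now yields
$$\langle A_t(x(t)),x(t)-y\rangle\le\langle a_n,x_n-y\rangle+O(\sigma)\le O(\sigma\sqrt n).\tag{5}$$

*3. The solution.* Put $\lambda(t):=(t+c(x(t)))_+$ and define $e(t)$, $E(t)$ by (1). Then $\lambda(t)\ge t+c(x(t))$ and $\langle\lambda(t),e(t)\rangle=\langle\lambda(t),h(x(t))\rangle$. By (A2) and (5), inequality (2) holds with $O(\sigma\sqrt n)$ in place of $\varepsilon$.

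The map $E$ has Lipschitz constant $O(\sigma^{-\gamma})$, so its interpolant $\tilde E$ of level $l_n$ differs from it by $O(\sigma)$. Moreover $t-\tilde E(t)\in Q$. Proposition 2.3 finds a zero $t^*$ of $\tilde E$, and $|E(t^*)|_\infty=O(\sigma)$. By Proposition 2.1, $x(t^*)$ is an $\varepsilon$-solution for a suitable $n$ with $\sigma\sqrt n\asymp\varepsilon$.

*4. The cost.* To know $\tilde E$ on a cell, it suffices to compute $y_k$ at the vertices of its ancestor of level $l_k$, for $k=0,\dots,n$ in turn, and to make one further call at each vertex of the cell. Computed values are stored. A node of level $l_k$ costs $O(n/\sigma_k)$ calls. By Proposition 2.3, the total is
$$O\Big(\sum_{k=0}^n\big((2^k\sigma^{-\gamma})^{m-1}+n\big)\frac{n}{2^k\sigma}\Big)=O\big(n^2\sigma^{-\max\{1,(1+\gamma)(m-1)\}}\big).$$
Since $n\asymp\log(1/\varepsilon)$, this is the stated bound. □

In $\mathcal P_3$ the separation inequalities themselves can be averaged, with an error that is quadratic in the mesh.

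**Theorem 3.2.** $\mathcal N_3(\varepsilon)=O\big(\varepsilon^{-(m+1)/2}(\log(1/\varepsilon))^2\big)$.

*Proof.* Let $\sigma\in(0,1/2]$ and choose a level with mesh $\delta\asymp\sqrt\sigma$. At each node $\omega$, let $x_\omega$ approximate $J_\sigma(\omega,x^0)$ within $\sigma$, and put $\lambda_\omega:=(\omega+c(x_\omega))_+$. Then $\langle A_\omega(x_\omega),x_\omega-y\rangle\le O(\sigma)$ on $X_0$. Since $\langle\lambda_\omega,c(x_\omega)\rangle=\langle\lambda_\omega,\lambda_\omega-\omega\rangle$, (A2) gives
$$-f_\mu(x_\omega,y)+\langle\lambda_\omega,\lambda_\omega-\omega-c(y)\rangle\le O(\sigma),\qquad\forall y\in X_0.\tag{6}$$

Let $x=x(t)$ and $\lambda=\lambda(t)$ be the interpolants, with weights $\theta_\omega$. Convexity of $c$ gives $\lambda\ge t+c(x)$. Furthermore,
$$\sum_\omega\theta_\omega\langle\lambda_\omega,\lambda_\omega-\omega\rangle-\langle\lambda,\lambda-t\rangle=\sum_\omega\theta_\omega\big(\|\lambda_\omega-\lambda\|^2-\langle\lambda_\omega-\lambda,\omega-t\rangle\big)\ge-\frac{m\delta^2}4.$$
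Averaging (6) and using the concavity of $f_\mu(\cdot,y)$, we obtain
$$-f_\mu(x,y)+\langle\lambda,b(x)-c(y)\rangle\le O(\sigma)+\langle\lambda,t-\lambda+b(x)\rangle.$$
As $b=h+c$, this is (2) for a suitable $\sigma\asymp\varepsilon$.

Since $b$ is known, the continuous map $E(t)=t-\Pi_Q(\lambda(t)-b(x(t)))$ is determined on each cell by the data at its vertices. Proposition 2.3 finds a zero using $O(\delta^{-(m-1)}+\log(1/\sigma))$ nodes, at $O(\sigma^{-1}\log(1/\sigma))$ calls each. Proposition 2.1 completes the proof. □

**Remark 3.1.** The weights $\mu$ can be prescribed, and the point found satisfies $f_\mu(x,y)\ge-R\varepsilon$ on $K(x)$. For $\mu>0$, this is an approximate form of the regular separation that yields Pareto solutions in [16].

## 4 Lower bounds

We use the following result of Chen and Deng [4]. Its randomized form is due to Chen and Teng [5].

**Theorem 4.1.** *Let $m\ge2$. Suppose that a method finds a point $t$ with $|t-T(t)|_\infty\le\delta$ for every $T:[1,2]^m\to[1,2]^m$ that is $2$-Lipschitz in $|\cdot|_\infty$. For small $\delta$, it needs at least $\delta^{-(m-1)}/C(m)$ evaluations of $T$ in the worst case. The same holds for randomized methods with success probability $2/3$.*

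The constant $2$ is a normalization, obtained by replacing $T$ with $I+\theta(T-I)$ for a small $\theta>0$. For such a map $T$ we put
$$D(t):=t-T(\Pi_{[1,2]^m}t),\qquad t\in\mathbb R^m.$$
This map is $3$-Lipschitz in $|\cdot|_\infty$, and
$$t_j-2\le D_j(t)\le t_j-1.\tag{7}$$
If $|D(t)|_\infty\le\delta$, the projection of $t$ onto $[1,2]^m$ solves the problem in Theorem 4.1.

In all the problems below, the $p$ criteria equal one scalar function $f_1$, and
$$g_j(x,y)=h_j(x)-\langle G_j(x),y-x\rangle.\tag{8}$$
We put $\eta:=8L^2\varepsilon$.

**Proposition 4.1.** *Let such a problem fulfil (A1) and (A3), and let $x$ be an $\varepsilon$-solution, with $\varepsilon\le1/(2L)$. There is $\lambda\ge0$ such that $\lambda_jh_j(x)\le\eta$ for all $j$ and*
$$f_1(x,y)+\sum_j\lambda_j\langle G_j(x),y-x\rangle\ge-\eta,\qquad\forall y\in X_0.\tag{9}$$

*Proof.* Let $(\mu,\hat\lambda)\in S$ attain the minimum in $\psi(x)$, and put $\mu_0:=|\mu|_1$. By (A3), $(1-\mu_0)/L-\mu_0L\le\varepsilon$, so $\mu_0\ge1/(4L^2)$. For $\lambda:=\hat\lambda/\mu_0$ we have $|\lambda|_1\le4L^2$ and
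$$-f_1(x,y)+\langle\lambda,g(x,y)\rangle\le\eta/2,\qquad\forall y\in X_0.$$
Every partial sum of the terms $\lambda_jh_j(x)$ is at least $-\eta/2$. The choice $y=x$ then gives the first assertion, and (8) gives (9). □

**Theorem 4.2.** *Let $m\ge2$, $r\in\{1,2\}$ and $L\ge L_0(m)$. For small $\varepsilon$, every deterministic or randomized method for $\mathcal P_r$ needs at least $\varepsilon^{-\kappa_r}/C$ calls. This holds for Stampacchia bifunctions, even if all $F_i$ and $G_j$ are known in advance.*

*Proof.* *1. A long curve.* For an integer $N\ge1$, regard $\mathbb C^{4N+1}$ as a real Hilbert space and put
$$\Phi_k(s):=\frac1{1+\mathrm i(k-s)},\quad k=0,\dots,4N,\qquad\Gamma:=\Phi([0,4N]).$$
Since $\sum_{k\in\mathbb Z}(1+(k-s)^2)^{-1}\le1+\pi$, both $\|\Phi(s)\|$ and $\|\Phi'(s)\|$ are at most $3$. For $\operatorname{dist}(u,\Gamma)<0.3$ define
$$\rho(u):=\frac{\sum_kk\,(|u_k|-1/2)_+}{\sum_k(|u_k|-1/2)_+}.$$
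Consider a ball $\|u-\Phi(s)\|<0.3$ with $s\in[0,4N]$. On it, only indices with $|k-s|<5$ contribute, and an integer nearest to $s$ contributes at least $0.09$ to the denominator. Writing $\rho(u)-s$ as a weighted mean of the numbers $k-s$, we see that $|\rho(u)-s|\le5$, and that $\rho$ is Lipschitz on this ball with an absolute constant.

*2. The operators.* Let $X_0$ consist of the points $x=(z,u^1,\dots,u^m)$ with $z\in[0,4]^m$, $u^j\in\mathbb C^{4N+1}$ and $\|u^j\|\le3$. We take $f_1(x,y):=\langle F(x),y-x\rangle$. The $z$-component of $F$ is $z$, and that of $G_j$ is minus the $j$-th unit vector.

For $r=2$, put $\sigma:=1/(3N^2)$. The $u^j$-component of $F$ is
$$\sigma\,(u^j-\Phi(Nz_j)),$$
and the other components of $G_j$ vanish. Then $F$ is monotone, because $\alpha^2+\sigma\beta^2\ge3\sigma N\alpha\beta$ for all real $\alpha,\beta$. The constraints (8) have the form $b(x)-c(y)$ with $c$ linear.

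For $r=1$, put $\sigma:=1/N$. The $u^j$-component of $F$ has coordinates
$$\sigma\,\big((1+\mathrm ik)u^j_k-1\big),\qquad k=0,\dots,4N.$$
The $u^j$-component of $G_j$ is $-\mathrm iu^j$, and its other $u$-components vanish. These operators are monotone, since multiplication by $\mathrm i$ is skew-symmetric.

In both cases, the norms and Lipschitz constants are bounded in terms of $m$ alone. Let $N$ be the largest integer for which $\sigma\ge100\eta$. Then $N\asymp\varepsilon^{-\gamma}$, with $\gamma$ as in Section 2.

*3. The constraints.* Put
$$\pi_j(u):=\rho(u^j)/N,\qquad\chi(u):=\big[2-10\max_j\operatorname{dist}(u^j,\Gamma)\big]_0^1,$$
$$h_j(x):=z_j-[z_j]_{1/2}^{5/2}+\chi(u)\,\big[N D_j(\pi(u))\big]_{-5\eta}^{5\eta},$$
where the last term is zero when $\chi(u)=0$. By step 1, $h$ is locally Lipschitz with a constant depending only on $m$, and hence Lipschitz on the convex set $X_0$. At $y=(4,\dots,4,u)$ we have $g_j(x,y)\ge3/2-5\eta\ge1$.

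The problem therefore belongs to $\mathcal P_r$ for $L\ge L_0(m)$ and small $\varepsilon$. Each call can be answered with at most one evaluation of $T$.

*4. Recovering a fixed point.* Let $x$ be an $\varepsilon$-solution, with $\lambda$ as in Proposition 4.1. From $h_j(x)\ge-\varepsilon$ we get $z_j\ge1/3$. In (9), take the point $y$ obtained from $x$ by replacing $z_j$ with $0$. This gives $\lambda_j\ge z_j-3\eta\ge1/4$, and therefore
$$|h_j(x)|\le4\eta,\qquad z_j\le3.\tag{10}$$
Replacing $z_j$ with $4$ gives $\lambda_j\le z_j+\eta$.

Put $s_j:=Nz_j$ if $r=2$ and $s_j:=N\lambda_j$ if $r=1$, so that $s_j\in[0,4N]$. For $r=1$, the $u^j$-component of $F+\sum_l\lambda_lG_l$ has coordinates
$$\sigma\,(1+\mathrm i(k-s_j))\,(u^j_k-\Phi_k(s_j)).$$
In both cases, replacing $u^j$ with $\Phi(s_j)$ in (9) gives $\sigma\|u^j-\Phi(s_j)\|^2\le\eta$, and so $\|u^j-\Phi(s_j)\|\le0.1$. Hence $\chi(u)=1$ and
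$$|\pi_j(u)-z_j|\le5/N+3\eta\le1/4.$$

If $z_j>5/2$, then $D_j(\pi(u))\ge1/4$ by (7), and $h_j(x)>5\eta$, contrary to (10). The case $z_j<1/2$ is excluded in the same way. Thus (10) yields
$$|D(\pi(u))|_\infty\le4\eta/N\asymp\varepsilon^{1+\gamma}.$$
Theorem 4.1 completes the proof. □

For $\mathcal P_3$ the map $T$ has to be hidden in $F$. We arrange that each new value of $T$ costs about $1/\varepsilon$ calls, even if a method works on many values at once. The operator is constructed during the run, as in the resisting oracle technique of [18].

**Theorem 4.3.** *Let $m\ge1$ and $L\ge L_0(m)$. For small $\varepsilon$, $\mathcal N_3(\varepsilon)\ge\varepsilon^{-(m+1)/2}/C$. This holds for Minty bifunctions and affine constraints.*

*Proof.* *1. The problems.* Let $N$ be a large integer, and put
$$\beta:=1/N,\qquad a:=\sqrt{1-\beta^2},\qquad\tau:=2^{-m-6}.$$
Let $\omega$ run through the grid of mesh $1/N$ in $[0,4]^m$, and let $\theta_\omega(z)$ be the multilinear interpolation weights. Fix orthonormal vectors $e_\omega\in\ell^2$, and let $P$ be the orthogonal projection onto their span. For a linear isometry $U$ of $\ell^2$ into itself with $PU=0$, the vectors
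$$k_\omega:=\beta(I-aU)^{-1}e_\omega=\beta\sum_{i\ge0}a^iU^ie_\omega$$
are orthonormal. Define
$$q(z):=\sum_\omega\theta_\omega(z)e_\omega,\qquad k(z):=\sum_\omega\theta_\omega(z)k_\omega,\qquad d(z):=\sum_\omega\theta_\omega(z)\big[ND(\omega)/6\big]_{-1}^1,$$
$$\chi(z,u):=(1-\|u-k(z)\|/\tau)_+,\qquad V(z,u):=[z]_{1/2}^{5/2}-\tfrac14\chi(z,u)\,d(z).$$

Let $X_0$ consist of the points $x=(z,u,v)$ with $z\in[0,4]^m$, $u\in\ell^2$, $\|u\|\le1$ and $v\in[0,3]^m$. For $y=(z',u',v')$ put
$$g(x,y):=z'-v,\qquad f_1(x,y):=\langle F(y),y-x\rangle,$$
$$F(x):=\Big(z,\ \ \alpha_1\big((I-aU)u-\beta q(z)\big),\ \ \alpha_2\beta^2\big(v-V(z,u)\big)\Big),$$
with $\alpha_1,\alpha_2$ chosen below. Here $h(x)=z-v$, and (A3) holds with $z'=(4,\dots,4)$.

Write $x-y=(\zeta,\xi,\nu)$. There is $M\ge1$, depending only on $m$, such that the corresponding increments of $q$ and $V$ have norms at most $MN\|\zeta\|$ and $M(N\|\zeta\|+\|\xi\|)$, respectively. Since $P(I-aU)=P$,
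$$2\langle(I-aU)\xi,\xi\rangle=\beta^2\|\xi\|^2+\|(I-aU)\xi\|^2\ge\beta^2\|\xi\|^2+\|P\xi\|^2.$$
As $q$ takes its values in the range of $P$, Young's inequality shows that $\langle F(x)-F(y),x-y\rangle$ is at least
$$\|\zeta\|^2+\tfrac{\alpha_1}2\big(\beta^2\|\xi\|^2-M^2\|\zeta\|^2\big)+\alpha_2\big(\tfrac12\beta^2\|\nu\|^2-M^2\|\zeta\|^2-M^2\beta^2\|\xi\|^2\big).$$
With $\alpha_1:=1/(2M^2)$ and $\alpha_2:=\alpha_1/(4M^2)$, we obtain
$$\langle F(x)-F(y),x-y\rangle\ge\tfrac12\alpha_2\beta^2\big(N^2\|\zeta\|^2+\|\xi\|^2+\|\nu\|^2\big).\tag{11}$$
The norm and the Lipschitz constant of $F$ are bounded in terms of $m$, so the problem belongs to $\mathcal P_3$ for $L\ge L_0(m)$. Let $N$ be the largest integer with $8\eta N^2\le\alpha_2\tau^2$. Then $N\asymp\varepsilon^{-1/2}$.

*2. Recovering a fixed point.* Let $x=(z,u,v)$ be an $\varepsilon$-solution, with $\lambda$ as in Proposition 4.1. The variational inequality on $X_0$ with operator $F-(\lambda,0,0)$ has the solution $\bar x$ given by
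$$\bar z=[\lambda]_0^4,\qquad\bar u=k(\bar z),\qquad\bar v=[\bar z]_{1/2}^{5/2}-d(\bar z)/4.$$
Taking $y=(x+\bar x)/2$ in (9) and applying (11) to $y$ and $\bar x$, we get
$$N^2\|z-\bar z\|^2+\|u-\bar u\|^2+\|v-\bar v\|^2\le\tau^2.\tag{12}$$
Since $\bar v_j\ge1/4$ and $z_j-v_j\ge-\varepsilon$, we have $\lambda_j\ge\bar z_j\ge1/8$. Hence $|z_j-v_j|\le8\eta$ and
$$|\bar z_j-\bar v_j|\le2\tau+8\eta\le1/16.$$

If $\bar z_j>5/2$, then $d_j(\bar z)=1$ by (7), and $\bar z_j-\bar v_j>1/4$, which is impossible. Likewise $\bar z_j\ge1/2$. It follows that $|d(\bar z)|_\infty\le1/4$.

The values of $d$ at the vertices of a grid cell differ by at most $1/2$ in $|\cdot|_\infty$. Thus $|ND(\omega)/6|_\infty\le3/4$ at the vertices $\omega$ of a cell containing $\bar z$. By (12), $|z-\omega|_\infty\le2/N$, and so
$$|D(z)|_\infty\le11/N.\tag{13}$$

*3. The resisting oracle.* Suppose that a deterministic method always succeeds within $n-1$ calls, and treat its output as one further call. Given access to $T$, we run the method while constructing orthonormal vectors $w_1,w_2,\dots$ and their images under $U$.

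Whenever the component $u$ of a call is not in the span of the existing vectors $w_j$, we add a vector $w_i$ by Gram–Schmidt orthogonalization. We choose as $Uw_i$ a unit vector orthogonal to all $e_\omega$, to $w_1,\dots,w_i$, and to $Uw_1,\dots,Uw_{i-1}$. After at most $n$ calls, let $W$ be the span of the $w_i$. We extend $U$ by an isometry from $W^\perp$ into the orthogonal complement of $W+UW+\operatorname{range}P$.

Then $U$ is an isometry, $PU=0$, and
$$U^*w_i=\sum_{j<i}\langle w_i,Uw_j\rangle w_j.\tag{14}$$
Consequently $Uu$ and the numbers $\langle u,k_\omega\rangle=\beta\langle(I-aU^*)^{-1}u,e_\omega\rangle$ are already determined when the call $(z,u,v)$ is processed. The same is true of $\chi(z,u)$, because the $k_\omega$ are orthonormal.

If $\chi(z,u)=0$, the call is answered without using $T$. Otherwise we evaluate $D$ at the vertices of a cell containing $z$ and store the values. All answers agree with the final problem, so the method stops and its output satisfies (12) and (13).

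*4. Counting the evaluations of $T$.* Let $\xi:=(I-aU^*)^{-1}w_i$. By (14), $\langle w_i,\xi\rangle=1$. Since the ranges of $P$ and $U$ are orthogonal,
$$\|P\xi\|^2\le\|\xi\|^2-a^2\|U^*\xi\|^2=\langle w_i,2\xi-w_i\rangle=1.$$
Hence $\sum_\omega\langle w_i,k_\omega\rangle^2=\beta^2\|P\xi\|^2\le\beta^2$. Summing over $i$, we obtain
$$\sum_\omega\|\Pi_Wk_\omega\|^2\le n/N^2.\tag{15}$$

Call $\omega$ *exposed* if $\|\Pi_Wk_\omega\|\ge2^{-m-1}$. By (15), at most $4^{m+1}n/N^2$ grid points are exposed. If $\chi(z,u)>0$ at a call, choose $\omega$ with $\theta_\omega(z)\ge2^{-m}$. Then $\langle u,k_\omega\rangle\ge2^{-m}-\tau$, with $u\in W$ and $\|u\|\le1$, so $\omega$ is exposed. Thus $D$ is evaluated only at vertices of cells having an exposed vertex, and $T$ is evaluated at most $3^m4^{m+1}n/N^2$ times.

For $m\ge2$, Theorem 4.1 and (13) now give $n/N^2\ge N^{m-1}/C$. For $m=1$, (12) shows in the same way that the output exposes a grid point, so $n\ge N^2/16$. In both cases $n\ge N^{m+1}/C$, and $N\asymp\varepsilon^{-1/2}$. □

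A method for $\mathcal P_1$ or $\mathcal P_2$ also solves the problems in $\mathcal P_3$, so Theorem 4.3 supplies the lower bound for $m=1$ in all three classes. Together with Theorems 3.1, 3.2 and 4.2, this proves Theorem 1.1.

The monotonicity of the operators $G_j$ cannot be omitted, even for one constraint.

**Example 4.1.** The closed unit ball $B$ of $\ell^2$ has a Lipschitz self-map $H$ with $\inf_{u\in B}\|u-H(u)\|>0$ [15]. On $X_0:=[0,4]\times B$, take the Stampacchia bifunction and the constraint (8), with
$$F(z,u):=(z,0),\qquad G_1(z,u):=(-1,u-H(u)),\qquad h_1(z,u):=z-1.$$
For large $L$, all the assumptions hold except the monotonicity of $G_1$. An $\varepsilon$-solution has $z\ge1-\varepsilon$. For small $\varepsilon$, (9) with $y=(0,u)$ gives $\lambda_1\ge1/2$, and (9) with $y=(z,H(u))$ then gives $\|u-H(u)\|^2\le2\eta$. Hence no $\varepsilon$-solution exists when $\varepsilon$ is small enough.

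For a monotone operator, the Stampacchia gap dominates the Minty gap. The lower bound of Theorem 4.3 therefore also applies to Stampacchia problems with known affine constraints. By Theorem 3.1, the exponent for this subclass is $1$ if $m=1$ and $3/2$ if $m=2$. For $m\ge3$ our results only place it between $(m+1)/2$ and $3(m-1)/2$, and its value is left open.
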